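# Exact Failure Localization under Islanding Cyber-Physical Attacks with Proportional Load Shedding and Generic Reactances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack that splits a power grid into islands can hide both the opened lines and the resulting load shedding. For the DC model with known post-attack phase angles, Huang, He, Chaudhuri and La Porta gave a linear program that identifies the status of a line when nearby flows satisfy certain direction and magnitude conditions. We remove all these conditions when load is shed proportionally and the reactances are generic, with the reference angles of the islands fixed independently of the reactances. Given sufficiently precise data, a polynomial-time algorithm returns exactly the failed lines, for every attacked area and every failure set whose lines have nonzero angle differences. For randomly perturbed reactances and inverse-polynomial conditioning, we also determine the worst-case precision needed by estimators of unrestricted running time: the number of bits per phase angle is the arboricity of the attacked area, up to an additive logarithmic term. Examples show that neither genericity nor knowledge about the shedding can be dropped.

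**Index Terms:** Failure localization, cyber-physical attack, islanding, lattice reduction, smoothed analysis.

## I. Introduction

A control center can repair a damaged grid only if it knows which lines are out of service. A joint cyber-physical attack withholds this knowledge by opening lines in an area while blocking that area's reports. Secured phasor measurements may still supply the phase angles. If the grid splits into islands, however, generation and load are readjusted, so the injections in the attacked area become unknown too.

Huang, He, Chaudhuri and La Porta [1] addressed this problem with a linear program (LP). Their main results [1, Theorems V.1–V.3] guarantee the status of a link when suitable node sets, called hyper-nodes, have favorable flow directions and magnitudes on their boundaries. Some such restriction is unavoidable for the LP, which can miss a single failure in a triangle (Example 1).

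Our goal is a guarantee for all topologies and failure patterns. The starting point is that *the reactance of a failed link has no effect on the post-attack angles*. A failed link can therefore enter an exact power balance only by coincidence. We show that every operational link does enter such a balance, even though the injections are unknown.

### A. Related Work

For a grid that stays connected, Zhu and Giannakis [7] treated failure localization as sparse recovery. Soltan, Yannakakis and Zussman [4] proved exact recovery for acyclic areas and for planar areas with restricted failure patterns. They later showed that the general problem is strongly NP-hard even with all angles known [5]. Soltan and Zussman [6] obtained analogous recovery results in the AC model with known injections, and used generic line parameters to recover the voltages.

Unknown injections were introduced in [1], whose LP approach is developed further in [2], [3]. Assuming proportional load shedding, [2] gives observable conditions for certifying the LP's output. These certify 60–80% of the failed links in its general experiments. We know of no earlier guarantee of exact recovery for arbitrary areas and failure sets.

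Several of our tools come from elsewhere. Subset sums have been used to infer radial grid topologies [8]. Solving random subset sums by lattice reduction [9] is due to Lagarias and Odlyzko [10] and Frieze [11], and Gamarnik and Zadik [12] applied the method to noisy regression. We use their lattice and style of union bound. Our operational flows may satisfy many integer relations, so we recover the joint support of the short relations instead of a unique solution. The perturbation model is that of smoothed analysis [13].

### B. Summary of Contributions

We work in the DC model, with known post-attack angles and with island reference angles fixed independently of the reactances.

1. We give a polynomial-time algorithm that, for generic reactances and precise enough data, detects every failed link with a nonzero angle difference, under any fixed shedding pattern (Theorem III.1).
2. Under proportional shedding, it raises no false alarm for *any* reactances, so every reported failure is certified (Theorem III.2). Together, these results give exact recovery without any condition on topology, number of failures or flow directions (Theorem III.3). For randomly perturbed reactances and inverse-polynomial conditioning, polynomially many bits suffice.
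3. In the same perturbed regime, the worst-case number of bits needed per angle is $a(H)\pm O(\log n)$ (Theorem IV.1). Here $a(H)$ is the fractional arboricity of the attacked area and $n$ is the number of buses. The estimator attaining this bound takes exponential time.
4. Theorem III.3 uses two hypotheses absent from [1, Theorems V.1–V.3]: genericity and knowledge about the shedding. We show that no estimator can match it if either is removed.

**Roadmap.** Section II states the model. Section III gives the algorithm and the main theorem, and Section IV determines the precision required. Section V compares the results with the LP, and Section VI concludes. The appendix proves Theorem IV.1.

## II. Problem Formulation

### A. Power Grid Model

The grid is a connected simple graph $G=(V,E)$ with $n$ nodes. Link $e$ has reactance $r_e>0$ and susceptance $b_e=1/r_e$. Let $D_e$ be its column in an oriented incidence matrix. For $A\subseteq E$, put
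$$B_A=\sum_{e\in A}b_eD_eD_e^T .$$
The pre-attack injections $p$ sum to zero. Generators have $p_v>0$ and loads have $p_v\le 0$.

### B. Attack Model

The adversary attacks an induced subgraph $H=(V_H,E_H)$, with $E_H\neq\emptyset$, and opens a set $F\subseteq E_H$. The components of $(V,E\setminus F)$ are the *islands*. The new injections $p'$ sum to zero on each island, and the new angles satisfy
$$B_{E\setminus F}\,\theta'=p'. \tag{1}$$

A *scenario* consists of $F$, $p'$, and the angle of one reference node in each island. For a fixed scenario, $\theta'$ is a rational function of $(b_e)_{e\notin F}$ and does not involve $(b_e)_{e\in F}$.

A *policy* assigns $p'$ to each $F$ without reference to the susceptances. Under the *proportional policy* of [1, Sec. IV] and [2], each island scales either all its generators or all its loads by a common factor in $[0,1]$. Its other injections are unchanged.

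### C. State Estimation Problem

**Notation.** Let $E_v$ be the set of links of $G$ incident to $v$, and let $d=\max_{v\in V_H}|E_v|$. For $e=(u,v)$, put
$$f_{u,e}=-f_{v,e}=b_e(\theta'_u-\theta'_v).$$
This is the flow on $e$ if $e$ is operational, and the hypothetical flow of [1] otherwise. Equation (1) reads
$$p'_v=\sum_{e\in E_v\setminus F}f_{v,e}. \tag{2}$$

The *margin* of $Z\subseteq E_H$ is $\mu(Z)=\min_{(u,v)\in Z}|\theta'_u-\theta'_v|$, with $\mu(\emptyset)=\infty$. Assumption 1 of [1] is $\mu(E_H)>0$. Section III needs only $\mu(F)>0$.

The susceptances are *$\sigma$-smooth* if $(b_e)_{e\in E_H}$ are independent with densities at most $1/\sigma$, and the others are fixed. For example, each $b_e$ may be uniform on an interval of length $\sigma$ around a nominal value.

**Goal.** We wish to find $F$ from the grid parameters and the post-attack angles, without observing $p'$ in $H$. Measurement errors are bounded but adversarial. When we bound the probability of a mistake, we bound the probability that *some* admissible measurement error causes it.

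## III. Localizing Failed Links with Unknown Active Powers

### A. Solution

The input consists of rational numbers $\hat f_{v,e}$ with $|\hat f_{v,e}-f_{v,e}|\le\tau$, for $v\in V_H$ and $e\in E_v$. The known rational tolerance $\tau>0$ covers errors in both angles and susceptances.

We first eliminate the unknown injections, one link at a time.

**Definition III.1.** A *rule* for $e=(u,v)$ is a pair $(\alpha,c)$ with $\alpha\in[0,1]$. The link *obeys* the rule if
$$\alpha p'_u-(1-\alpha)p'_v=c .$$

Each link of $H$ is given a list of at most $K$ rules, independent of the susceptances. For statements about running time, the rules are rational.

**Lemma III.1.** Under the proportional policy, every operational link $(u,v)$ obeys a rule from the following list, so $K=2$ suffices:

- $\big(p_v/(p_u+p_v),\,0\big)$, if $p_up_v>0$;
- $(1,p_u)$ and $(0,-p_v)$, otherwise.

*Proof.* The endpoints lie in the same island. If $p_up_v>0$, they are scaled by the same factor, so $p_vp'_u=p_up'_v$. Otherwise one endpoint has zero injection, or the two have opposite types. In both cases at least one injection is unchanged. ∎

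For a link $e=(u,v)$ and a rule $(\alpha,c)$, define
$$w=\Big(f_{u,e},\ -c,\ \big(\alpha f_{u,l}\big)_{l\in E_u\setminus\{e\}},\ \big(-(1-\alpha)f_{v,l}\big)_{l\in E_v\setminus\{e\}}\Big). \tag{3}$$
Its dimension is $N=|E_u|+|E_v|\le2d$. Let $\hat w$ be the same vector computed from $\hat f$, so that $\|\hat w-w\|_\infty\le\tau$.

We look for an integer relation among the entries of $w$ that involves the first entry. Either of two tests can be used.

- **Enumeration test.** Pass if some $z\in\{0,1\}^N$ with $z_1=1$ satisfies $|z^T\hat w|\le2d\tau$.
- **Lattice test.** Compute an LLL-reduced basis of $\Lambda=\{(z,\ z^T\hat w/\tau):z\in\mathbb Z^N\}$. Pass if some basis vector has a nonzero first coordinate and Euclidean norm at most $R:=d\,2^{d+1}$.

> **Algorithm 1: Local Balance Testing**
>
> **Input:** $\hat f$, $\tau$, and the rule lists.
>
> 1. For each $e\in E_H$ and each rule in its list, run the chosen test on $\hat w$.
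> 2. Return the set $\hat F$ of links for which no test passes.

With enumeration, the algorithm uses $O(K|E_H|\,d\,4^d)$ arithmetic operations. With the lattice test, it runs in time polynomial in the input length, whatever the degrees.

The latter claim rests on the following result of [9]. An LLL-reduced basis $g_1,\dots,g_N$ of a rational lattice can be computed in polynomial time, and its Gram–Schmidt vectors $g_j^*$ satisfy
$$\|g_i\|^2\le2^{j-1}\|g_j^*\|^2\qquad(i\le j). \tag{4}$$

### B. Analysis

#### 1) Main Results

Put $M=d\,4^{d+1}$ for the enumeration test, and $M=6dR(2R+1)^{2d}=2^{O(d^2)}$ for the lattice test.

**Lemma III.2.** Each test has the following properties.

1. It passes if $z^Tw=0$ for some $z\in\{0,1\}^N$ with $z_1=1$.
2. If it passes, then $|z^Tw|\le h\tau$ for some $z\in\mathcal Z$. Here $\mathcal Z$ is a finite set of integer vectors with $z_1\ne0$, both $h$ and $\mathcal Z$ depend only on $N$ and $d$, and $2h|\mathcal Z|\le M$.

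*Proof.* For enumeration, both claims follow from $|z^T(\hat w-w)|\le2d\tau$, with $h=4d$ and $|\mathcal Z|\le2^{2d-1}$.

For the lattice test, let $z$ be as in part 1 and put $y=(z,z^T\hat w/\tau)\in\Lambda$. Then
$$\|y\|\le\sqrt{N+N^2}\le2\sqrt2\,d .$$
Write $y=\sum_{i\le j}m_ig_i$ with integers $m_i$ and $m_j\ne0$. Projecting onto $g_j^*$ gives $\|g_j^*\|\le\|y\|$. By (4), every $i\le j$ satisfies
$$\|g_i\|\le2^{(2d-1)/2}\cdot2\sqrt2\,d=R .$$
Since $y_1=1$, one of these $g_i$ has a nonzero first coordinate. Hence the test passes.

Conversely, a passing basis vector gives an integer vector $z$ with $z_1\ne0$, $\|z\|_\infty\le R$ and $|z^T\hat w|\le R\tau$. Then $|z^Tw|\le(1+2d)R\tau$. We may take $h=3dR$ and $|\mathcal Z|\le(2R+1)^{2d}$. ∎

The first guarantee concerns failed links. It makes no assumption on how load is shed.

**Theorem III.1.** Fix any scenario, a link $e=(u,v)\in F$, and $\gamma>0$. If the susceptances are $\sigma$-smooth, then
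$$\Pr\big[\,e\notin\hat F\ \text{ and }\ |\theta'_u-\theta'_v|\ge\gamma\,\big]\le\frac{KM\tau}{\sigma\gamma}.$$

*Proof.* Condition on all susceptances except $b_e$. Because $e$ has failed, this fixes $\theta'$ and every entry of (3) except the first. We may assume $|\theta'_u-\theta'_v|\ge\gamma$. For each rule and each $z\in\mathcal Z$,
$$z^Tw=z_1(\theta'_u-\theta'_v)\,b_e+(\text{a term not involving }b_e). \tag{5}$$
Since $|z_1|\ge1$, the inequality $|z^Tw|\le h\tau$ confines $b_e$ to an interval of length at most $2h\tau/\gamma$. This has probability at most $2h\tau/(\sigma\gamma)$. Lemma III.2(2) and a union bound over the rules and $\mathcal Z$ finish the proof. ∎

The guarantee for operational links is deterministic.

**Theorem III.2.** For all susceptances and all $\tau>0$, an operational link that obeys a rule in its list is not in $\hat F$.

*Proof.* Let $e=(u,v)$ obey $(\alpha,c)$. Set $z_1=z_2=1$. Set each remaining coordinate to 1 if the corresponding link in (3) is operational, and to 0 otherwise. Since $f_{u,e}=\alpha f_{u,e}-(1-\alpha)f_{v,e}$, equation (2) gives
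$$z^Tw=\alpha p'_u-(1-\alpha)p'_v-c=0 .$$
Apply Lemma III.2(1). ∎

We can now state the main theorem.

**Theorem III.3.** Fix any $G$, $H$ and $p$. Suppose the grid follows the proportional policy, with $K=2$, or any policy under which every operational link of $H$ obeys one of its at most $K$ rules. Fix arbitrary reference angles for each failure set. Then Algorithm 1, with either test, satisfies the following.

1. **Certification.** For all susceptances and all $F$, we have $\hat F\subseteq F$.
2. **Generic exactness.** There is a nonzero polynomial $P$ in $(b_e)_{e\in E_H}$ with the following property. If $P(b)\ne0$ and $\tau$ is sufficiently small, depending on $b$, then $\hat F=F$ for *every* $F$ with $\mu(F)>0$.
3. **Finite precision.** Let the susceptances be $\sigma$-smooth, let $\gamma,\delta>0$, and suppose
$$\tau\le\frac{\delta\sigma\gamma}{KM|E_H|}. \tag{6}$$
Then $\Pr[\hat F\ne F\text{ and }\mu(F)\ge\gamma]\le\delta$ for each $F$. If the right side of (6) is divided by $2^{|E_H|}$, then with probability at least $1-\delta$, all $F$ with $\mu(F)\ge\gamma$ are recovered simultaneously.

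*Proof.* Part 1 follows from Lemma III.1 and Theorem III.2. Part 3 follows from part 1 and Theorem III.1, by a union bound over $e\in F$ and, for the last claim, over $F$.

For part 2, consider all tuples consisting of a failure set $F$, a link $e=(u,v)\in F$, a rule for $e$, and a vector $z\in\mathcal Z$. Discard those for which $\theta'_u-\theta'_v$ vanishes identically in $b$, since they never have $\mu(F)>0$.

For each remaining tuple, $z^Tw$ is a rational function of $b$, defined for all positive susceptances. By (5), it is not identically zero. Let $P$ be the product of the numerators of these finitely many functions. If $P(b)\ne0$, all the values $|z^Tw|$ are positive, so they all exceed $h\tau$ once $\tau$ is small enough. By Lemma III.2(2), no failed link then passes a test. ∎

*Remark.* With the lattice test, (6) asks for
$$\log_2(1/\tau)=O(d^2)+\log_2\frac{K|E_H|}{\delta\sigma\gamma}$$
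bits of precision. Another $|E_H|$ bits protect against an adversary who chooses $F$ after seeing the susceptances. With enumeration, $O(d^2)$ becomes $O(d)$. Bounded-degree areas therefore need only linear time and logarithmic precision. Once $F$ is known, the policy gives all post-attack injections.

#### 2) Special Cases

*No islanding.* If $p'=p$, the single rule $(1,p_u)$ suffices. Theorem III.3 then gives generic exact recovery in every area. The corresponding result [1, Corollary V.1] holds for all reactances, but requires an acyclic area that lacks either generators or loads.

*Droop control and staged shedding.* These policies are covered by the following corollary.

**Corollary III.1.** Suppose a policy has the form $p'_v=\phi_v(\lambda_I)$ for $v$ in island $I$, where the scalars $\lambda_I$ are not observed. Suppose each $\phi_v$ is known, nondecreasing, and affine on each of at most $k$ intervals partitioning $\mathbb R$, with jumps allowed. Then Theorem III.3 applies with $K=2k$.

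*Proof.* For a link $(u,v)$, the two partitions have a common refinement into at most $2k$ intervals. On one such interval, let the slopes be $s_u,s_v\ge0$. Take $\alpha=s_v/(s_u+s_v)$, or $\alpha=1$ if both slopes vanish. Then $\alpha\phi_u-(1-\alpha)\phi_v$ is constant on the interval, which defines a rule. The endpoints of an operational link share $\lambda_I$, so the link obeys one of these rules. ∎

*Unknown policy.* Use the four rules expressing $p'_u\in\{0,p_u\}$ or $p'_v\in\{0,p_v\}$. Theorem III.1 still bounds the misses. By Theorem III.2, a false alarm is possible only if both endpoints have injections that are changed but nonzero.

## IV. Localizing Failed Links with Noisy Phase Angles

The precision in (6) depends on the maximum degree. We now show that the precision intrinsically required is governed by the *fractional arboricity*
$$a=a(H)=\max_{U\subseteq V_H,\ |U|\ge2}\frac{|E(U)|}{|U|-1},$$
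where $E(U)$ is the set of links with both ends in $U$. By Nash-Williams' theorem [14], $\lceil a\rceil$ is the least number of forests covering $E_H$. Planar areas have $a\le3$, whatever their degrees.

In this section, all susceptances lie in $[\beta,1]$ and are known exactly, and $\|p\|_1\le1$. The policy is any known policy with $|p'_v|\le|p_v|$ for all $v$, and with $p'=p$ when the grid stays connected. The only post-attack measurement is a vector $\hat\theta$ with $\|\hat\theta-\theta'\|_\infty\le\epsilon$. All of $\beta,\sigma,\gamma,\delta,\epsilon$ lie in $(0,1]$.

### A. Solution

A *candidate* is a possible set $A$ of operational links, so $E\setminus E_H\subseteq A\subseteq E$. Let $p^A$ be the injections that the policy assigns to it. Call $A$ *plausible* if
$$\|B_A\hat\theta-p^A\|_\infty\le2n\epsilon .$$
For a link set $Z$, let $\operatorname{rk}Z$ be the number of links in a spanning forest of $Z$.

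> **Algorithm 2: Rank Comparison**
>
> 1. Find a plausible $A$ such that $\operatorname{rk}(A\setminus A')>\operatorname{rk}(A'\setminus A)$ for every other plausible $A'$.
> 2. Return $\hat F=E\setminus A$, or report failure if there is no such $A$.

At most one candidate qualifies. The search takes exponential time.

### B. Analysis

**Theorem IV.1.** Fix any $G$ and $H$.

1. Let the susceptances be $\sigma$-smooth, and suppose
$$\epsilon\le2^{-a}\cdot\frac{\delta\beta^3\sigma^2\gamma^2}{6000\,n^{20}}.$$
Then, for every $p$ and every scenario following the policy, Algorithm 2 satisfies $\Pr[\hat F\ne F\text{ and }\mu(E_H)\ge\gamma]\le\delta$.
2. Let the susceptances have any distribution, and suppose
$$\epsilon\ge2^{-a}\cdot\frac{8n}{\beta}.$$
Then there is an injection vector $p$ such that every estimator has a scenario following the policy in which $\Pr[\hat F\ne F\text{ and }\mu(E_H)\ge1/(8n^4)]\ge1/2$.

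The proof is in the appendix. Suppose $\beta,\sigma,\gamma,\delta$ are inverse-polynomial in $n$, with $\gamma\le1/(8n^4)$ and $\delta<1/2$. Then the worst-case precision threshold is
$$\log_2(1/\epsilon)=a(H)\pm O(\log n).$$
The upper bound allows arbitrary islanding, while the lower bound uses only attacks that keep the grid connected. In this regime, islanding therefore costs at most $O(\log n)$ extra bits.

## V. Comparison with the Linear Program

The LP of [1] minimizes $\sum_e x_e$ over $x\in[0,1]^{E_H}$. It requires $\sum_{e\in E_v}(1-x_e)f_{v,e}$ to lie between $0$ and $p_v$ for each $v\in V_H$, with $x_e=0$ outside $E_H$. It reports the links with $x_e\ge\eta$, for a threshold $\eta\in(0,1)$.

Our first example shows that genericity and the proportional policy do not make this LP exact. Examples 1 and 2 take $H=G$. Attaching a zero-injection leaf outside $H$ changes nothing.

**Example 1 (the LP fails on an open set).** Take a triangle with $(p_1,p_2,p_3)=(1,0,-1)$ and $F=\{(1,3)\}$. Both operational links carry one unit. The hypothetical flow on the failed link is $t=b_{13}(r_{12}+r_{23})$.

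The constraints reduce to $x_{12}=x_{23}\ge t(1-x_{13})$. For a given $x_{13}$, the objective is thus at least $2t+(1-2t)x_{13}$. If $t<1/2$, the unique optimum has $x_{13}=0$ and $x_{12}=x_{23}=t$. The LP misses the failure for every $\eta$.

The next two examples show that neither additional hypothesis of Theorem III.3 can be removed.

**Example 2 (knowledge about the shedding is needed).** Take generators $g,g'$ with injection $1$, loads $u,v$ with injection $-1$, and links $gg',gu,gv,uv$. Compare $F_1=\{gg',uv\}$ with $F_2=\{gg'\}$. In both cases let $\theta'_g=0$, $\theta'_{g'}=1$, and
$$(p'_g,p'_{g'},p'_u,p'_v)=(1,0,-t,t-1),\qquad 0<t<1 .$$
Given $b$, the angles are the same function of the flow $y$ from $g$ to $u$ in both cases. Under $F_1$ we have $t=y$. Under $F_2$,
$$t=y+b_{uv}\big(y\,r_{gu}-(1-y)r_{gv}\big).$$
This increasing affine function is negative at $y=0$ and exceeds $1$ at $y=1$.

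Let $t$ be uniform and independent of $b$. Given $b$, the flow $y$ is uniform on $(0,1)$ under $F_1$, and uniform on a subinterval under $F_2$. An estimator that is almost surely right under $F_1$ is therefore almost surely wrong under $F_2$. By Fubini's theorem, no estimator is right for almost all $b$ in every one of these scenarios.

**Example 3 (genericity is needed).** Let $H$ be the cycle $1,2,3,4$, with every node also joined to one outside node of zero injection. Take unit susceptances and $p_H=(2,0,-2,0)$. Opening both cycle links at node 2 keeps the grid connected, as does opening both at node 4. Both attacks give $\theta'_H=(2,1,0,1)$ and angle $1$ at the outside node, so they cannot be distinguished.

*Remark.* With exact angles, the guarantees of [1] can be retained at the exceptional reactances. Keep the output $\hat F$ of Algorithm 1 if it satisfies (1) with its proportional injections. Otherwise return the LP's answer.

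Under the proportional policy, the indicator of a retained $\hat F$ is LP-feasible and has weight at most $|F|$, by Theorem III.3(1). The proof of [1, Lemma V.2] shows that every such vector gives the correct status on all links covered by [1, Theorems V.1–V.3]. The combined procedure thus keeps those guarantees for all reactances, and is exact whenever Algorithm 1 is. On data that no proportional attack explains, it coincides with the LP.

## VI. Conclusion

Under proportional load shedding and generic reactances, sufficiently precise phase angles determine every failure set with positive margin, and the set can be found in polynomial time. In the perturbed regime of Section IV, the precision required is the arboricity of the attacked area up to a logarithmic term.

These results are theoretical. The constants are conservative, and we have not shown that present measurement devices or the DC approximation meet the stated tolerances. It remains open whether a polynomial-time algorithm can attain the precision of Theorem IV.1 on all areas.

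## Appendix: Additional Proofs

The conventions of Section IV apply throughout. For any link set $A$ and any vector $\xi$,
$$\|B_A\xi\|_\infty\le2n\|\xi\|_\infty, \tag{7}$$
$$b_e|\xi_u-\xi_v|\le\tfrac12\|B_A\xi\|_1\qquad\text{for }e=(u,v)\in A. \tag{8}$$

Inequality (7) follows from $b_e\le1$. For (8), suppose $\xi_u>\xi_v$ and sum $B_A\xi$ over the nodes $\{i:\xi_i\ge\xi_u\}$. Every link of $A$ leaving this set contributes a positive term, and $e$ is one of them. The sum is at most $\|B_A\xi\|_1/2$, because the entries of $B_A\xi$ add to zero.

In particular, every operational link carries at most $1/2$ unit of flow.

**Lemma A.1.** Let the susceptances be $\sigma$-smooth. Fix $Z\subseteq E_H$, $t>0$, and vectors $\vartheta,y$ with $|\vartheta_u-\vartheta_v|\ge\gamma$ for all $(u,v)\in Z$. Then
$$\Pr\big[\|B_Z\vartheta-y\|_\infty\le t\big]\le\Big(\frac{2nt}{\sigma\gamma}\Big)^{\operatorname{rk}Z}.$$

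*Proof.* Take a spanning forest $T$ of $Z$ and condition on the susceptances outside $T$. For $e\in T$, sum $B_Z\vartheta-y$ over the component of $T\setminus\{e\}$ containing one end of $e$. The only random term in this sum is $\pm b_e(\vartheta_u-\vartheta_v)$. The event therefore confines each $b_e$, $e\in T$, to a fixed interval of length at most $2nt/\gamma$. These variables are independent. ∎

Fix a scenario, and let $A^*=E\setminus F$. For another candidate $A$, write
$$X=A^*\setminus A,\qquad Y=A\setminus A^*,\qquad C=A\cap A^* .$$
Let $X_0$ consist of the links of $X$ whose ends are connected in $(V,C)$. Call $A\ne A^*$ a *rival* if $\operatorname{rk}X\le\operatorname{rk}Y$. Its *size* is $s=\operatorname{rk}(Y\cup X_0)$. Every rival has $s\ge1$ and $s\ge\operatorname{rk}X$.

**Lemma A.2.** There are at most $(n^62^a)^s$ rivals of size $s$.

*Proof.* A rival is determined by the two sets $Y\cup X_0$ and $X\setminus X_0$.

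There are at most $n^{2s}$ choices for a spanning forest of $Y\cup X_0$. By the definition of $a$, at most $as$ links have both ends in the same tree of this forest. Hence there are at most $n^{2s}2^{as}$ choices for $Y\cup X_0$.

The links of $X\setminus X_0$ have at most $2\operatorname{rk}X\le2s$ endpoints. Label each endpoint by its component in $(V,C)$, using labels $1,\dots,n$. Then $X\setminus X_0$ is exactly the set of links of $A^*$ joining two labeled nodes with different labels. It can be encoded by a list of $2s$ node–label pairs with repetitions allowed, where a constant list encodes the empty set. This gives at most $n^{4s}$ choices. ∎

**Lemma A.3.** Let the susceptances be $\sigma$-smooth, and let $A$ be a rival of size $s$. Let $\mathcal E_A$ be the event that $\mu(E_H)\ge\gamma$ and $\|B_A\theta'-p^A\|_\infty\le4n\epsilon$. Then
$$\Pr[\mathcal E_A]\le\Big(\frac{2916\,n^{14}\epsilon}{\beta^3\sigma^2\gamma^2}\Big)^s .$$

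*Proof.* Condition on all susceptances outside $X\cup Y$, which fixes $B_C$. Lemma A.1 cannot be applied to $X$ directly, because $\theta'$ depends on the susceptances in $X$. We first cover the possible values of $\theta'$ by small cells.

*Step 1: signatures.* Choose two minimal sets:

- $T_1\subseteq X_0$, such that $(V,Y\cup T_1)$ and $(V,Y\cup X_0)$ have the same components;
- $T_2\subseteq X$, such that $(V,C\cup T_2)$ and $(V,A^*)$ have the same components.

Then $T_1$ is a forest with $|T_1|=s-\operatorname{rk}Y$. Contracting the components of $(V,C)$ turns $T_1$ into loops and leaves $T_2$ a forest. Thus $T_1$ and $T_2$ are disjoint and their union is a forest. Extend it to a spanning forest $T$ of $X$.

There are unique coefficients $\varphi_e$ with $B_X\theta'=\sum_{e\in T}\varphi_eD_e$. Each is the net flow of the links of $X$ across a cut, so $|\varphi_e|\le n^2/4$.

The *signature* of an outcome lists the values $\varphi_e$ for $e\in T\setminus(T_1\cup T_2)$ and the angle differences across the links of $T_2$. Its dimension is
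$$q=|T|-|T_1|=\operatorname{rk}X+\operatorname{rk}Y-s,\qquad 0\le q\le s .$$
By the bound on $\varphi_e$ and by (8), each coordinate lies in a fixed interval of length at most $n^2/(2\beta)$. Partition the signatures into at most $(n^2/(\beta\epsilon))^q$ cells of side at most $\epsilon$.

*Step 2: a cell nearly determines the angles.* Take two outcomes in $\mathcal E_A$ with signatures in the same cell. Let $\xi$ be the difference of their angle vectors, and $\psi$ the difference of their vectors $\varphi$. By (1),
$$B_C\,\xi=-\sum_{e\in T}\psi_eD_e . \tag{9}$$
We have $|\psi_e|\le\epsilon$ on $T\setminus(T_1\cup T_2)$.

For $e\in T_2$, let $S$ be the component of $(V,(C\cup T_2)\setminus\{e\})$ containing one end of $e$. Among the links of $C\cup T_1\cup T_2$, exactly $e$ leaves $S$. Summing (9) over $S$ gives $|\psi_e|\le n\epsilon$.

For $e\in T_1$, let $S$ be the component of $(V,(Y\cup T_1)\setminus\{e\})$ containing one end of $e$. Among the links of $Y\cup T_1$, exactly $e$ leaves $S$. In each outcome, $B_C\theta'$ and $B_A\theta'$ therefore have the same sum over $S$. This sum is within $4n^2\epsilon$ of $\sum_{v\in S}p^A_v$. Hence the sum of $B_C\xi$ over $S$ has absolute value at most $8n^2\epsilon$. The links of $T\setminus T_1$ contribute at most $n^2\epsilon$ to the sum of the right side of (9), so $|\psi_e|\le9n^2\epsilon$.

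It follows that $\|B_C\xi\|_1\le18n^3\epsilon$. By (8), $\xi$ changes by at most $9n^3\epsilon/\beta$ across a link of $C$. It changes by at most $\epsilon$ across a link of $T_2$. These links connect each true island, and $\xi$ vanishes at the reference nodes. Therefore
$$\|\xi\|_\infty\le\rho:=9n^4\epsilon/\beta .$$

*Step 3: the probability of a cell.* For each cell reached on $\mathcal E_A$, fix the angle vector $\vartheta$ of one outcome of $\mathcal E_A$ in that cell. It has margin at least $\gamma$ on $E_H$. By Step 2 and (7), every outcome of $\mathcal E_A$ in the cell satisfies both
$$\|B_X\vartheta-(p^{A^*}-B_C\vartheta)\|_\infty\le3n\rho,\qquad \|B_Y\vartheta-(p^{A}-B_C\vartheta)\|_\infty\le3n\rho .$$
These two events depend on disjoint sets of random susceptances. By Lemma A.1, their joint probability is at most $(6n^2\rho/(\sigma\gamma))^{q+s}$. Summing over cells bounds the conditional probability of $\mathcal E_A$ by
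$$\Big(\frac{n^2}{\beta\epsilon}\Big)^{q}\Big(\frac{54n^6\epsilon}{\beta\sigma\gamma}\Big)^{q+s}=\Big(\frac{54n^8}{\beta^2\sigma\gamma}\Big)^{q}\Big(\frac{54n^6\epsilon}{\beta\sigma\gamma}\Big)^{s}.$$
The claim follows from $q\le s$. ∎

*Proof of Theorem IV.1(1).* By (7), $A^*$ is plausible, and every plausible $A$ satisfies $\|B_A\theta'-p^A\|_\infty\le4n\epsilon$. If no rival is plausible, Algorithm 2 selects $A^*$. An error with $\mu(E_H)\ge\gamma$ thus implies $\mathcal E_A$ for some rival $A$. By Lemmas A.2 and A.3, this has probability at most
$$\sum_{s\ge1}\Big(\frac{2916\,n^{20}\,2^a\epsilon}{\beta^3\sigma^2\gamma^2}\Big)^s\le\sum_{s\ge1}(\delta/2)^s\le\delta .\qquad∎$$

*Proof of Theorem IV.1(2).* Let $U$ attain the maximum defining $a$, and put $k=|U|-1$. The subgraph on $U$ is connected, since otherwise summing over its components would give $|E(U)|<ak$. Fix a spanning tree $T$ of it and a reference node $v_0\in U$ with angle zero.

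Draw $F$, independently of $b$, uniformly from the $2^{(a-1)k}$ subsets of $E(U)\setminus T$. The grid stays connected, so $p'=p$.

*Most failure sets are confused.* Fix $b$ and $p$. By (8), each of the $k$ angle differences along $T$ lies in a fixed interval of length $1/\beta$. Partition the vectors of these differences into at most $(n/(\beta\epsilon))^k$ cells of side at most $\epsilon/k$.

Two failure sets in the same cell have angles differing by at most $\epsilon$ on $U$. At nodes outside $U$, their equations (1) coincide, so the difference of their angle vectors is harmonic there. By the maximum principle, this difference is at most $\epsilon$ everywhere.

The adversary can therefore report one common vector $\hat\theta$ for all failure sets in a cell. The success probability of any estimator is then at most
$$\Big(\frac{n}{\beta\epsilon}\Big)^k2^{-(a-1)k}\le4^{-k}\le\frac14 .$$

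*Most failure sets have a large margin.* Draw $p_v$, for $v\ne v_0$, independently and uniformly from $[-1/(2n),1/(2n)]$. Choose $p_{v_0}$ to balance them, so that $\|p\|_1\le1$.

Fix $b$, $F$ and $e\in E_H$. Let $g$ solve $B_{E\setminus F}\,g=D_e$ with $g_{v_0}=0$. The angle difference across $e$ is $g^Tp$. By (7), some $v\ne v_0$ has $|g_v|\ge1/(2n)$. Since $p_v$ has density $n$,
$$\Pr\big[|g^Tp|<\gamma\big]\le4n^2\gamma .$$
Take $\gamma=1/(8n^4)$ and sum over at most $n^2/2$ links. This gives $\Pr[\mu(E_H)<\gamma]\le1/4$. Hence some fixed $p$ satisfies the same bound, with the probability taken over $b$ and $F$.

For this $p$, every estimator errs while $\mu(E_H)\ge\gamma$ with probability at least $1-\tfrac14-\tfrac14=\tfrac12$. Averaging over $F$ gives a fixed scenario with the same bound. ∎
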